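\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathptmx}

\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Minimal Extension Problem for Conditional Decomposability Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In this paper, we give a short proof of the theorem of Komenda, Masopust, and van Schuppen that it is NP-complete to decide whether a language, given by a deterministic generator, can be made conditionally decomposable by adding at most $r$ events to the shared events. The reduction uses only the edges of a graph, written as two-letter words, and $r+1$ one-letter words. Hardness therefore holds already for two disjoint event sets and words of length at most two. Membership in NP is proved in full for any number of event sets. The only complexity result used without proof is the NP-hardness of vertex cover.
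\end{abstract}
\begin{keywordname}
  Discrete-event systems, coordination control, conditional decomposability, NP-completeness, vertex cover.
\end{keywordname}

\section{Introduction}
  In this paper, we return to the complexity of choosing the events of a coordinator for a distributed discrete-event system. Coordination control, introduced by Komenda and van Schuppen~\cite{KvS08}, requires the specification to be conditionally decomposable: it must be the product of its projections to the local event sets, each enlarged by the coordinator events. One would like to achieve this with few coordinator events. Komenda, Masopust, and van Schuppen~\cite[Theorem~1]{KMS13} proved that the corresponding decision problem, called CD MIN EXTENSION, is NP-complete, and noted that it is hard even for finite languages and two event sets. Later work quotes this result, e.g.,~\cite{KM15}, and we are not aware of another proof.

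  The hardness proof of~\cite{KMS13} is a reduction from set cover. Each element to be covered receives a shared event, a private event, and two words, which are synchronized by one more shared event. One implication is verified by intersecting regular expressions for the inverse projections, and the other needs an exchange step that turns an extension into a cover. Membership in NP is delegated to the polynomial test of~\cite{SCL12}, which generalizes a result of Willner and Heymann~\cite{WH91} on disjoint event sets. Related NP-completeness results are known for sensor selection, cf.~\cite{YL02}.

  We keep the basic idea of~\cite{KMS13} that an uncovered element should give two words the coordinator cannot tell apart. The simplification is that these words need not be paired in advance. We put the edges of a graph on one side, and $r+1$ one-letter words on the other. A coordinator with at most $r$ events misses one of the one-letter words, and this word conflicts with every uncovered edge. The shared events, the computation with regular expressions, and the exchange step all disappear. One implication is a distinction of two cases, and the other is a look at the empty word. For membership in NP we use the test of~\cite{SCL12}, which is not new. We prove its correctness by modifying a single word, in place of the original computation with projections of synchronous products.

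  The paper has the following structure. Section~\ref{sec:preliminaries} fixes the notation and proves the criterion behind the test (Lemma~\ref{lem:test}). Section~\ref{sec:npc} proves NP-completeness for languages given by deterministic generators (Theorem~\ref{thm:main}), and derives the hardness of finding an extension of minimum cardinality (Corollary~\ref{cor:hard}). Section~\ref{sec:conclusion} contains concluding comments.

\section{Preliminaries and definitions}\label{sec:preliminaries}
  We follow the notation of~\cite{KMS13}. A {\em generator\/} $G=(Q,\Sigma,f,q_0,Q_m)$ is a deterministic finite automaton with a partial transition function $f$, and $L_m(G)$ is the language it accepts, or {\em marks}. The empty word is $\eps$, the set of nonempty words over $\Sigma$ is $\Sigma^+$, and $\overline{K}$ is the set of prefixes of words of a language $K$.

  For $\Delta\subseteq\Sigma$, the {\em projection\/} $P_\Delta:\Sigma^*\to\Delta^*$ erases the events outside $\Delta$. Two words {\em agree on\/} $\Delta$ if they have the same image under $P_\Delta$. For $K\subseteq\Sigma^*$, let
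  \[
    [K]_\Delta=P_\Delta^{-1}(P_\Delta(K))
  \]
  be the set of words that agree on $\Delta$ with some word of $K$. This set contains $K$, and it can only shrink when $\Delta$ grows.

  Let $\Sigma=\Sigma_1\cup\dots\cup\Sigma_n$ with $n\ge2$, and let $\Sigma_s=\bigcup_{i\ne j}(\Sigma_i\cap\Sigma_j)$ be the set of {\em shared events}. A {\em coordinator event set\/} is a set $\Sigma_k$ with $\Sigma_s\subseteq\Sigma_k\subseteq\Sigma$; here $k$ is a name and not one of the indices $1,\dots,n$. We write $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$, and $P_{i+k}$ for the projection to $\Sigma_{i+k}$. The sets $\Lambda_i=\Sigma_i\setminus\Sigma_k$ of {\em private events\/} are pairwise disjoint, and their union is $\Sigma\setminus\Sigma_k$.

  \begin{definition}
    A language $K\subseteq\Sigma^*$ is {\em conditionally decomposable\/} with respect to $(\Sigma_i)_{i=1}^n$ and $\Sigma_k$ if it equals the synchronous product
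    \begin{equation}\label{eq:product}
      P_{1+k}(K)\parallel\dots\parallel P_{n+k}(K)=\bigcap_{i=1}^n\,[K]_{\Sigma_{i+k}}\,.
    \end{equation}
  \end{definition}

  The product always contains $K$, so only the opposite inclusion has to be checked. The next lemma splits it into $n$ inclusions with two factors each. The statement is that of~\cite[Theorem~8]{SCL12}, and it is not needed for hardness.

  \begin{lemma}\label{lem:test}
    A language $K$ is conditionally decomposable with respect to $(\Sigma_i)_{i=1}^n$ and $\Sigma_k$ if and only if
    \begin{equation}\label{eq:test}
      [K]_{\Sigma_{i+k}}\cap[K]_{\Sigma\setminus\Lambda_i}\subseteq K\,,\qquad\text{for } i=1,\dots,n\,.
    \end{equation}
  \end{lemma}
  \begin{proof}
    Since $\Sigma_{j+k}\subseteq\Sigma\setminus\Lambda_i$ for $j\ne i$, the left-hand side of~(\ref{eq:test}) is contained in the product~(\ref{eq:product}). Hence the condition is necessary.

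    Conversely, assume~(\ref{eq:test}), and let $w$ belong to the product. We show by induction on $i$ that some word of $K$ agrees with $w$ on $\Delta_i=\Sigma_k\cup\Lambda_1\cup\dots\cup\Lambda_i$. For $i=1$ this holds by the choice of $w$, and for $i=n$ it says that $w\in K$. Let $x\in K$ agree with $w$ on $\Delta_{i-1}$. The occurrences of events of $\Delta_{i-1}$ cut $x$ and $w$ into the same number of possibly empty blocks. In each block of $x$, erase the events of $\Lambda_i$ and append, in their order, those of the corresponding block of $w$. The resulting word agrees with $x\in K$ on $\Sigma\setminus\Lambda_i$, and with $w\in[K]_{\Sigma_{i+k}}$ on $\Delta_i\supseteq\Sigma_{i+k}$. By~(\ref{eq:test}) it belongs to $K$, which completes the induction.
  \qed\end{proof}

\section{Complexity of the minimal extension problem}\label{sec:npc}
  We consider the decision problem of~\cite[Problem~1]{KMS13}. As in the test of~\cite{SCL12} on which that paper relies, the language is represented by a generator. The number of event sets is part of the input.

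  \begin{problem}[CD MIN EXTENSION]$ $\\
    INSTANCE: Event sets $\Sigma_1,\dots,\Sigma_n$ with $n\ge2$, a generator $G$ over their union $\Sigma$, and a positive integer $r\le|\Sigma|$.\\
    QUESTION: Is there a set $\Sigma_r\subseteq\Sigma$ of at most $r$ events such that $K=L_m(G)$ is conditionally decomposable with respect to $(\Sigma_i)_{i=1}^n$ and $\Sigma_k=\Sigma_s\cup\Sigma_r$?
  \end{problem}

  Our reduction starts from the following problem, which is NP-complete~\cite{Karp72}.

  \begin{problem}[VERTEX COVER]$ $\\
    INSTANCE: A finite simple graph $(V,E)$ and a positive integer $r\le|V|$.\\
    QUESTION: Is there a set $C\subseteq V$ of at most $r$ vertices that meets every edge?
  \end{problem}

  \begin{theorem}\label{thm:main}
    CD MIN EXTENSION is NP-complete. It remains so if $n=2$, the two event sets are disjoint, and all words of $K$ have length at most two.
  \end{theorem}
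  \begin{proof}
    For membership in NP, guess $\Sigma_r$ and check the $n$ inclusions~(\ref{eq:test}). A nondeterministic automaton for $[K]_\Delta$ is obtained from $G$ by relabeling with $\eps$ the transitions under events outside $\Delta$, and then adding self-loops under these events to every state. As $G$ is deterministic, the complement of $K$ has a generator with $|Q|+1$ states. Each inclusion thus says that a product of three automata, with $|Q|^2(|Q|+1)$ states, accepts no word. A graph search decides this in polynomial time.

    For hardness, let $(V,E)$ and $r$ be an instance of VERTEX COVER. Take a set $B$ of $r+1$ new events, keep the bound $r$, and put
    \[
      \Sigma_1=V\,,\qquad \Sigma_2=B\,,\qquad K=W\cup B\,,\quad\text{where } W=\{uv\mid\{u,v\}\in E\}\,.
    \]
    The tree of prefixes of $K$ is a generator for $K$, and it is constructed in polynomial time. There are no shared events, so $\Sigma_k=\Sigma_r$.

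    Assume that $C$ is a vertex cover with $|C|\le r$, and let $\Sigma_k=C$. Every word of $W$ contains an event of $C$, and so
    \[
      P_{1+k}(K)=W\cup\{\eps\}\qquad\text{and}\qquad P_{2+k}(K)\subseteq C^+\cup B\,.
    \]
    Let $w\in P_{1+k}(K)\parallel P_{2+k}(K)$. If $P_{2+k}(w)\in C^+$, then $w$ is a nonempty word over $V$, and hence $w=P_{1+k}(w)\in W$. If $P_{2+k}(w)\in B$, then $w$ contains no event of $C$, so $P_{1+k}(w)\notin W$; hence $P_{1+k}(w)=\eps$ and $w=P_{2+k}(w)\in B$. In both cases $w\in K$, that is, $K$ is conditionally decomposable.

    Conversely, assume that $K$ is conditionally decomposable for some $\Sigma_k$ with $|\Sigma_k|\le r$. Some $b\in B$ lies outside $\Sigma_k$, and so $\eps=P_{1+k}(b)\in P_{1+k}(K)$. Since $\eps\notin K$, it follows that $\eps\notin P_{2+k}(K)$. Thus $P_{2+k}(uv)\ne\eps$ for every edge $\{u,v\}$, which means that $\Sigma_k\cap V$ is a vertex cover.
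  \qed\end{proof}

  \begin{example}
    For the path with edges $\{u,v\}$ and $\{v,z\}$, and for $r=1$, the language is $K=\{uv,vu,vz,zv,b_0,b_1\}$. The cover $\Sigma_k=\{v\}$ gives $P_{1+k}(K)=\{uv,vu,vz,zv,\eps\}$ and $P_{2+k}(K)=\{v,b_0,b_1\}$, whose product is $K$. For $\Sigma_k=\{u\}$ or $\Sigma_k=\{b_0\}$, we have $P_{1+k}(b_1)=P_{2+k}(vz)=\eps$, and the product contains $\eps\notin K$.
    \hfill$\triangleleft$
  \end{example}

  Comparing the size of a smallest extension with $r$ answers the decision problem. This gives the optimization form of the result, cf.~\cite[Corollary~1]{KMS13}.

  \begin{corollary}\label{cor:hard}
    It is NP-hard to find a coordinator event set of minimum cardinality for which a given language is conditionally decomposable, even for two disjoint event sets and words of length at most two.
  \end{corollary}

  We add two remarks, on which the proof does not depend.

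  \begin{remark}
    Minimality refers to the number of events, as in the abstract and the decision problem of~\cite{KMS13}, and as in~\cite{KM15}. Some passages of~\cite{SCL12,KMS13} speak of set inclusion instead. A set minimal in that sense can be found in polynomial time. Indeed, the product~(\ref{eq:product}) can only shrink when $\Sigma_k$ grows, cf.~\cite[Lemma~4]{KM15}. Start with $\Sigma_k=\Sigma$, examine each nonshared event once, and remove it if $K$ stays conditionally decomposable. An event that could not be removed at its turn cannot be removed from any smaller set either.
  \end{remark}

  \begin{remark}\label{rem:closed}
    The reduction uses that $\eps\notin K$, but hardness also holds for prefix-closed languages. Add one event $a$ to both event sets, placed as in~\cite{KMS13}, and let $K'=\overline{Wa\cup aB}$.

    Let $C$ be a vertex cover, let $\Sigma_k=C\cup\{a\}$, and let $w\in P_{1+k}(K')\parallel P_{2+k}(K')$. If $w$ contains no event of $B$, then $w\in P_{1+k}(K')=\overline{Wa\cup\{a\}}\subseteq K'$. Otherwise, $P_{2+k}(w)=ab$ for some $b\in B$. Then $P_{1+k}(w)$ contains $a$ and no event of $C$, so it equals $a$, and $w=ab\in K'$.

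    Conversely, if a set $\Sigma_r$ of at most $r$ events misses an edge $\{u,v\}$, choose $b\in B\setminus\Sigma_r$. The word $uvab\notin K'$ agrees with $uva\in K'$ on $\Sigma_{1+k}$ and with $ab\in K'$ on $\Sigma_{2+k}$, so $K'$ is not conditionally decomposable.
  \end{remark}

\section{Conclusion}\label{sec:conclusion}
  We have given a short and self-contained proof that CD MIN EXTENSION is NP-complete for languages given by deterministic generators. The problem is hard without any shared events and with words of length at most two. With one shared event, it is hard for prefix-closed languages with words of length at most three (Remark~\ref{rem:closed}). In particular, it stays hard if the specification and its prefix closure must both be made conditionally decomposable, as the coordinator construction of~\cite{KMS13} requires.

\end{document}
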